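# An adaptive trust-region radius with polylogarithmic cost in saddle-shaped valleys of codimension one

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how far the choice of radius can protect a trust-region method from ill-conditioning. The method uses exact Hessians and exact subproblem solutions. The objective is $\phi+\frac K2c^2$, with $c$ scalar and $K$ large, and the starting point lies on the hypersurface $c=0$. When the second fundamental form of this hypersurface is nonsingular and indefinite, we give a randomized radius rule that reaches an $\varepsilon$-stationary point after $O(\varepsilon^{-2}\ln^2(K/\varepsilon))$ subproblems in expectation. The rule may discard trial steps, and every step it accepts passes the usual ratio test. When the form is definite at the starting point, every rule with a small radius cap needs $\Omega(K^{1/3})$ iterations to move a fixed distance. On an indefinite example in three variables, the textbook rule needs $\Omega(K^{1/3})$ iterations along a sequence $K\to\infty$. Hence the costs of two radius rules can differ exponentially.

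**Keywords** Unconstrained optimization · Trust-region method · Adaptive radius · Ill-conditioning · Evaluation complexity

## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

At an iterate $x$, with $g=\nabla f(x)$ and $B=\nabla^2f(x)$, the Newton trust-region method chooses a radius $\delta$ and computes a global solution $d$ of

$$\min\ m(d):=f(x)+g^Td+\tfrac12d^TBd\qquad\text{s.t.}\quad\|d\|\le\delta, \tag{2}$$

where the norm is Euclidean. For a fixed $\mu\in(0,1)$, the trial point $x+d$ can become the next iterate only if

$$r:=\frac{f(x)-f(x+d)}{\operatorname{pred}}\ge\mu,\qquad \operatorname{pred}:=m(0)-m(d). \tag{3}$$

This description leaves the radius open. Kamandi, Amini and Ahookhosh [9] list four unresolved questions about it: how to initialize it, how much to enlarge it, how much to reduce it, and how to manage it on ill-conditioned problems. We address the last question in two forms:

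- Can the radius alone remove the cost of ill-conditioning?
- How much can the costs of two radius rules differ on one problem?

Sartenaer [14] chose the initial radius automatically, and Gould et al. [5] measured the sensitivity of the method to its parameters. Zhang et al. [16], Shi and Guo [15] and Kamandi et al. [9] computed the radius from the current model and proved global convergence. Curtis et al. [2] and Hamad and Hinder [7] changed both the radius update and the acceptance test, which improves the worst-case bound from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$. Rieussec and Bastin [12,13] recently analyzed and tested many radius rules. In their experiments the rule mattered much less than the model Hessian.

We study these questions for a curved valley with one stiff direction,

$$f(x)=\phi(x)+\tfrac K2\,c(x)^2,\qquad c:\mathbb R^n\to\mathbb R, \tag{4}$$

where $\phi$ and $c$ are fixed and $K$ is large. The Hessian of (4) has a Lipschitz constant of order $K$, so the leading term of the bound in [7] is $O(K^{1/2}\varepsilon^{-3/2})$. Bounds of this type are used for penalty functions in [6]. Brooks [1] observed power laws in the stiffness for Levenberg–Marquardt methods in curved valleys, and Jarre [8] proved a lower bound for descent paths in an oscillating valley. The usual remedies change the step or its acceptance, by higher-order corrections or nonmonotone tests [1,11]. We keep both (2) and (3).

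**Content** Let $x_0$ lie on the valley floor $c=0$. The answers depend on the restriction of $\nabla^2c$ to the tangent space of the floor, which is a multiple of its second fundamental form.

- If this form is nonsingular and indefinite, then under the smoothness and compactness assumptions of Sect. 2 a randomized rule solves $O(\varepsilon^{-2}\ln^2(K/\varepsilon))$ subproblems in expectation (Theorem 1). The rule does not know the splitting (4).
- If the form is definite at $x_0$, every rule with a small radius cap needs $\Omega(K^{1/3})$ iterations to leave a fixed ball (Theorem 2).
- On an explicit indefinite problem, the textbook rule needs $\Omega(K^{1/3})$ iterations along a sequence $K\to\infty$. Every rule with a small cap needs $\Omega(K^{1/3})$ subproblems in expectation on that problem if its radii carry random relative errors of a fixed size (Theorem 3).

We know of no earlier bound for (2)–(3) that is polylogarithmic in the stiffness of a curved valley. The new rule has one parameter, which must be large enough but does not depend on $K$. It may discard a trial that satisfies (3) and solve (2) again, as internal doubling [4] and the expansion steps of [2] do. Its alternation of short and long steps is in the spirit of ravine methods; see [3].

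Section 2 describes and analyzes the algorithm. Section 3 proves the lower bounds, and Sect. 4 discusses the limits of the results.

## 2 New algorithm and convergence analysis

Put $y=Kc(x)$, the classical multiplier estimate of the penalty method [11]. Then

$$g=\nabla\phi+y\nabla c,\qquad B=W+K\nabla c\nabla c^T,\qquad W:=\nabla^2\phi+y\nabla^2c .$$

The rule rests on three observations.

- Moving a distance of order $1/K$ across the valley changes $y$ by order one. A very short step can therefore set the tangential curvature of the next model.
- As the radius grows, the solution of (2) turns towards negative curvature of $y\nabla^2c$. Such directions lead to the side of the floor opposite to $x$. If some moderate radius leads to the same side as $x$, then a larger radius lands on the floor.
- If the tangential gradient is nearly a null direction of the quadratic form $\nabla^2c$, then $y$ itself must be tuned. Its offset from the floor value can be reduced almost without moving, but changing the sign of that offset takes a longer step. The rule guesses the sign and increases the step length in $O(\ln\ln K)$ stages.

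By [10], a feasible $d$ solves (2) if and only if, for some $\lambda\ge0$,

$$(B+\lambda I)d=-g,\qquad B+\lambda I\succeq0,\qquad\lambda(\delta-\|d\|)=0. \tag{5}$$

Let $d(\delta)$ be the least-norm solution of the linear system in (5). In the hard case with $\lambda>0$, we add to it the required nonnegative multiple of one fixed leftmost eigenvector of $B$.

Let $\Lambda$ be the largest eigenvalue of $B$ and $u$ a corresponding unit eigenvector, oriented to make an acute angle with its predecessor. Define

$$v=u^Tg,\qquad V(\delta)=u^T\nabla f(x+d(\delta)).$$

We call $v=V(0)$ the *height* of the iterate. The rule uses two procedures.

- **Search**$(\delta',\delta'';\mathcal I)$ accepts $d(\delta')$ if $V(\delta')\in\mathcal I$. Otherwise it bisects $[\delta',\delta'']$ until $V(\delta)\in\mathcal I$ and accepts $d(\delta)$.
- **Damp**$(\vartheta)$, for $0<\vartheta\le\frac12$, accepts the step with radius $\|(B+\lambda I)^{-1}g\|$, where $\lambda=\Lambda(1/\vartheta-1)$.

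**Algorithm 1: radius rule for saddle-shaped valleys**

```
Input: x_0, A > 1, ε > 0. Stop as soon as an iterate has ‖g‖ ≤ ε.
repeat the following round
 1  while |v| > ‖g‖/2 do Damp(1/2);
 2  α ← ‖g‖;  S ← Λα²;
    Y_0 ← S^(1/3);  Y_j ← Y_{j-1}^(2/5);  H_j ← (S/Y_j)^(1/2)/A;
 3  if S < A^45 then accept d(α/A^23) and end the round;
 4  if |V(α/A)| ≤ 2H_0 then accept d(α/A) and end the round;
 5  Search(0, α/A; sign(V(α/A))·[H_0, 2H_0]);
 6  for j = 1, 2, ... as long as Y_j ≥ A^6 do
 7      draw s uniformly from {-1, 1};
 8      Search(0, Aα/H_{j-1}; s·[Y_j, 2Y_j]);
 9      δ ← α/(A Y_j);  G ← S/(A Y_j)³;
10      while sV(δ) < -2H_j do
11          θ ← |V(δ)|/(A G);
12          if θ > |v|/2 or this loop has made at least A² ln S steps
                then abandon the round;
13          Damp(θ/|v|);
14      Search(δ, A²δ; -s·[H_j, 2H_j]);
```

One pass through Lines 7–14 is a *stage*. A round that is not abandoned is *completed*. After an abandoned round, the next one starts from the current iterate. Each subproblem costs at most one function and one gradient evaluation, and Hessians are evaluated only at accepted points.

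We make the following assumptions.

**(H1)** The functions $\phi$ and $c$ have locally Lipschitz Hessians, $c(x_0)=0$, and the set $\{x:\phi(x)\le\phi(x_0)\}$ is compact.

**(H2)** At every point with $c(x)=0$ and $\phi(x)\le\phi(x_0)$, we have $\nabla c\neq0$, and the restriction of $\nabla^2c$ to $\nabla c^\perp$ is nonsingular and indefinite.

For example, (H2) holds for hyperbolic paraboloids and for the constraint $\det X=1$ on matrices of order at least two.

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\phi$, $c$, $x_0$ and $\mu$. We first take $A$ large, and then $K\ge A^2$ large. Put $L=1+|y|$. On the level set $\mathcal L=\{f\le f(x_0)\}$ we have $L=O(\sqrt K)$. By compactness there is $\kappa>0$ such that, on $\mathcal L$, we have $\|\nabla c\|\ge\kappa$ and the restricted form has eigenvalues of both signs, all of modulus at least $\kappa$.

Write $p=\nabla c/\|\nabla c\|$ and $P=I-pp^T$. For a trial step $d$, put $y_+=Kc(x+d)$, $\tilde y=y+K\nabla c^Td$ and

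$$e=e_x(d):=\int_0^1(1-t)\,d^T\nabla^2c(x+td)\,d\;dt=\tfrac12d^T\nabla^2c\,d+O(\|d\|^3).$$

Taylor's formula gives $y_+=\tilde y+Ke$.

**Lemma 1** *Let $x\in\mathcal L$, and let $d$ solve (2) with $\delta\le1$. Then $\Lambda\asymp K$, the other eigenvalues of $B$ are $O(L)$, and $u=\pm p+O(L/K)$. Moreover,*

$$p^Td=O(L/K),\qquad P(\nabla\phi+Wd)=-\lambda Pd, \tag{6}$$

$$\tilde y=O(\min\{L,\ 1+L\delta+\lambda L/K\}),\qquad e=O(\min\{\|d\|^2,\ (L+|y_+|)/K\}), \tag{7}$$

$$f(x+d)-m(d)=O\big((L+|y_+|)|e|+L\|d\|^3\big), \tag{8}$$

$$\operatorname{pred}\gtrsim\|P\nabla\phi\|\min\{\delta,\ \|P\nabla\phi\|/L\}. \tag{9}$$

*Proof* The spectral claims follow from $\|W\|=O(L)$ and $\Lambda Pu=PWu$. By (5),

$$-\lambda d=g+Wd+K\|\nabla c\|^2(p^Td)\,p=\nabla\phi+Wd+\tilde y\nabla c .$$

The first equality gives $(K\|\nabla c\|^2+\lambda)p^Td=O(L)$, and hence $\tilde y=O(L)$. Applying $P$ and $p^T$ to the last expression gives the rest of (6) and the other bound on $\tilde y$. The bound on $e$ follows from its definition and from $Ke=y_+-\tilde y$.

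Expanding (4) gives

$$f(x+d)-m(d)=(\tilde y+\tfrac12Ke-y)\,e+O(L\|d\|^3),$$

which proves (8). For (9), minimize $m$ along $-Pg=-P\nabla\phi$, where its curvature is $O(L)$. □

All steps will have length $O(1/A)$, so the sign in $u\approx\pm p$ never changes. Replacing $c$ by $-c$ if necessary, we take it to be positive.

**Lemma 2** *Let $x\in\mathcal L$.*

*(i) Suppose that $\delta'<\delta''\le1$, that $\mathcal I$ has length at least one, and that $V(\delta')$ and $V(\delta'')$ lie on opposite sides of $\mathcal I$. Then Search solves $O(\ln K)$ subproblems.*

*(ii) Damp$(\vartheta)$ takes a step of length $O(\|g\|/K)$ with $r=1+O(K^{-1/2})$. The new height is $(1-\vartheta)v+O(\|g\|^2/K)$.*

*Proof* (i) In a suitable eigenbasis of $B$, each coordinate of $d(\delta)$ keeps its sign and is nondecreasing in modulus. For $\delta_1<\delta_2$ this gives

$$\|d(\delta_2)-d(\delta_1)\|^2\le\|d(\delta_2)\|^2-\|d(\delta_1)\|^2\le\delta_2^2-\delta_1^2 .$$

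Hence $|V(\delta_2)-V(\delta_1)|=O(K\sqrt{\delta_2-\delta_1})$. Every bracket of $\mathcal I$ therefore has length $\gtrsim K^{-2}$.

(ii) Since $\lambda\ge\Lambda$, we have $\|d\|=O(\|g\|/K)=O(K^{-1/2})$. The Hessian of $f$ is $O(K)$-Lipschitz, so the model error is $O(K\|d\|^3)$, while $\operatorname{pred}\ge\frac12\lambda\|d\|^2$. This proves the estimate for $r$.

Next, $u^T(g+Bd)=(1-\vartheta)v$ and $\nabla f(x+d)=g+Bd+O(K\|d\|^2)$. The spectral gap is of order $K$, so $u$ changes by $O(\|d\|)$. These facts give the new height. □

Let $\bar x$ be the iterate at Line 2. There $|v|\le\alpha/2$, so $\|P\nabla\phi\|=\|Pg\|\in[\frac45\alpha,\alpha]$. It follows that $\alpha=O(1)$, that $L=O(1)$ at $\bar x$, and that $S\asymp K\alpha^2$.

Call a point of $\mathcal L$ *near* if its distance from $\bar x$ is at most $2\alpha/A$. Put $\chi=\|\nabla c(\bar x)\|$. At near points, for $0\le\delta\le\alpha/A$,

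$$\|P\nabla\phi\|\asymp\alpha,\qquad V(\delta)=(1+O(1/A))\,\chi\, y_++O(1). \tag{10}$$

The case $\delta=0$ relates $v$ to $y$. Consequently, if a step between near points has $V(\delta)\in\pm[Z,2Z]$ with $Z\ge A$, then the new height lies in $\pm[Z/2,3Z]$.

Stages occur only if $S\ge A^{45}$. In stage $j$ we have

$$H_j^2Y_j=S/A^2,\qquad A^6\le Y_j\le S^{2/15},\qquad A^8Y_j\le H_{j-1}\le H_j\le\sqrt S/A. \tag{11}$$

The next lemma shows that a large radius sends the trial point across the floor.

**Lemma 3** *Let $x$ be near. Suppose that $A^6\le Z\le\sqrt S/A$, $|v|\le3Z$ and $\alpha/(AZ)\le\delta\le A\alpha/Z$. Then $\operatorname{pred}\gtrsim\alpha^2/(AZ)$ and*

$$r-1=O\Big(\frac1A+\frac{AZ(Z+|y_+|)(A+|y_+|)}{S}\Big). \tag{12}$$

*If also $|v|\ge Z/2$ and $\delta=A\alpha/Z$, then*

$$-\operatorname{sign}(v)\,V(\delta)\gtrsim A^2S/Z^2. \tag{13}$$

*Proof* We have $L=O(Z)$, so (9) gives the bound on $\operatorname{pred}$. Since $Z/K=O(\alpha^2/(A^2Z))=O(\delta/A)$, relation (6) gives $p^Td=O(\delta/A)$. If $\lambda>0$, then $\|Pd\|\ge\delta/2$, and (6) gives $\lambda=O(\alpha/\delta+Z)=O(AZ)$.

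By (7), $\tilde y=O(A)$, and so $e=O((A+|y_+|)/K)$. Also $L\delta^3/\operatorname{pred}=O(A^4/Z)=O(1/A)$. Now (12) follows from (8).

Under the additional conditions, $|y|\asymp Z$ and $y$ has the sign of $v$. By indefiniteness, some unit tangent vector $w$ satisfies $w^TBw\le-\kappa|y|+O(1)$. Hence $\lambda\gtrsim Z$ and $\|d\|=\delta$. Multiplying the second relation in (6) by $d^T$ gives

$$y\,d^T\nabla^2c\,d=-\lambda\|Pd\|^2+O(\alpha\delta+\delta^2+Z\delta^2/A).$$

The error term is $O(Z\delta^2/A)$. Therefore $-\operatorname{sign}(v)Ke\gtrsim K\delta^2\asymp A^2S/Z^2\ge A^4$. This dominates $\tilde y$, so (10) gives (13). □

We next show that the tests in Line 10 are governed by one function of the height, which is fixed before the sign is drawn.

**Lemma 4** *Let stage $j$ start at a near point $x^\circ$. Write $Y=Y_j$ and $H=H_j$, and let $\delta$ and $G$ be as in Line 9. There is a $C^1$ function $F$ on $[-4Y,4Y]$, independent of $s$, with the following properties.*

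*(i) At every near point with $\|x-x^\circ\|\le2A\alpha/H_{j-1}$ and $|v|\le3Y$,*

$$V(\delta)=(1+O(1/A))F(v)+O(H/\sqrt A).$$

*(ii) We have $F'=O(G)$. If $F$ has a zero, then $-F'\asymp G$ on the whole interval.*

*Proof* For a near point $x$ and $|t|\le4Y$, define

$$W_t=\nabla^2\phi+\frac{t-p^T\nabla\phi}{\|\nabla c\|}\nabla^2c,\qquad T_{x,t}(h)=-\delta\,\frac{P(\nabla\phi+W_th)}{\|P(\nabla\phi+W_th)\|}\quad(\|h\|\le\delta).$$

Since $\delta\|W_t\|=O(\alpha/A)$, the denominator of $T_{x,t}$ is $\asymp\alpha$. Thus $T_{x,t}$ is a contraction with constant $O(1/A)$. Its fixed point $h(x,t)$ is $C^1$ in $t$ and satisfies

$$\|h(x,t)-h(x',t')\|=O\big(\delta\|x-x'\|/\alpha+\delta^2|t-t'|/\alpha\big). \tag{14}$$

Set $F(t)=\chi K\,e_{x^\circ}(h(x^\circ,t))$.

(i) At $x$ we have $W=W_t$ for $t=p^Tg=v+O(Y^2/K)$. The vector $P(\nabla\phi+Wd)$ is nonzero, so (6) gives $\lambda>0$, $\|d\|=\delta$ and

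$$T_{x,t}(d)=\delta Pd/\|Pd\|=d+O(Y/K).$$

By contraction and (14),

$$\|d-h(x^\circ,v)\|=O(Y/K+A\delta/H_{j-1}).$$

The integral formula for $e$ then gives

$$\chi Ke_x(d)-F(v)=O(1+AK\delta^2/H_{j-1}).$$

Since $Y_{j-1}=Y^{5/2}$,

$$\frac{AK\delta^2}{H_{j-1}}\asymp\frac{S}{AY^2H_{j-1}}=AY^{-1/4}H\le\frac H{\sqrt A}.$$

Finally, $y_+=Ke+O(Y)$ and $Y\le H/A^8$, so (10) proves (i).

(ii) Write $h=h(x^\circ,t)$. Then $P(\nabla\phi+W_th)=-\lambda_th$, where $\lambda_t\asymp\alpha/\delta$ and $\|W_t\|=O(\lambda_t/A)$. Let $\Pi$ be the orthogonal projector onto $\{p,h\}^\perp$, and put $b=\Pi\nabla^2c\,h$. The derivative $\dot h$ is orthogonal to $p$ and $h$, so differentiation gives

$$\dot h=-\frac{(\lambda_tI+\Pi W_t\Pi)^{-1}b}{\|\nabla c\|},\qquad F'=\chi K\,(b+O(\delta^2))^T\dot h .$$

Since $b=O(\delta)$ and $G\asymp K\delta^3/\alpha$, we obtain $F'=O(G)$.

At a zero of $F$ we have $h^T\nabla^2c\,h=O(\delta^3)$. By (14), it follows that $h^T\nabla^2c\,h=O(\delta^2/A)$ for all $t$. Nonsingularity gives $\|P\nabla^2c\,h\|\ge\kappa\delta$, so $\|b\|\ge\kappa\delta/2$. Hence $-F'\asymp G$. □

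**Lemma 5** *Suppose that stage $j$ starts at $x^\circ\in\mathcal L$ with $\|x^\circ-\bar x\|\le3\alpha/(2A)$ and $H_{j-1}/2\le|v|\le3H_{j-1}$. Then the stage is well defined, its accepted steps have $r=1+O(1/A)$, and their total length is at most $3A\alpha/Y_j$.*

*Conditionally on the past, the round is abandoned in this stage with probability at most $1/2$. If it is not abandoned, the stage decreases $f$ by $\gtrsim\alpha^2/(AY_j)$ and ends with $H_j/2\le|v|\le3H_j$.*

*Proof* Write $Y=Y_j$, $H=H_j$ and $Z=H_{j-1}$. The step lengths found below keep all iterates near.

*Line 8.* We have $|V(0)|>2Y$. By (13), $V(A\alpha/Z)$ has the opposite sign and modulus $\gtrsim A^4Y_{j-1}$. Both intervals $\pm[Y,2Y]$ are therefore bracketed.

The radius $\delta'$ that Search finds has $y_+=O(Y)$. If $\delta'\le\alpha/(AZ)$, then (7)–(9) give $r-1=O(Z\delta'/\alpha)=O(1/A)$. Otherwise (11) and (12) give $r-1=O(1/A+AZ^2Y/S)=O(1/A)$. After this step, $Y/2\le sv\le3Y$.

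*Lines 10–13.* In this loop $\theta>2H/(AG)=2AY^{5/2}/\sqrt S$. The error in Lemma 2(ii) is $O(Y^2/K)=O(\theta/A)$. Each damping step therefore changes the height by

$$-s\theta\,(1+O(1/A)), \tag{15}$$

and $0<sv\le3Y$ is preserved. By (11) and $A^{45}\le S$, the total length of these steps is

$$O\big(A^2\ln S\cdot Y\alpha^2/S\big)\le\alpha/\sqrt S\le A\alpha/Z .$$

Hence Lemma 4(i) applies to every test in Line 10.

A damping step changes $F(v)$ by $O(G\theta)=O(|V(\delta)|/A)$. Since $|V(\delta)|>2H$ before the step, it multiplies $V(\delta)$ by $1+O(A^{-1/2})$. If the loop ends normally after at least one step, we conclude that $sV(\delta)\in[-2H,-H]$.

*The probability of abandoning.* With probability at least $1/2$ we have $sF(0)\ge0$. Assume this, and suppose that the loop is entered. Then $sF(v)<0$, so $F$ has a zero $t^*$ between $0$ and $v$, and $-F'\asymp G$.

Whenever the loop condition holds, we have $s(v-t^*)>0$ and $|V(\delta)|\asymp G|v-t^*|$. Therefore $\theta\asymp|v-t^*|/A$. Since $|v-t^*|\le|v|$, this gives $\theta\le|v|/2$. By (15), each step multiplies $|v-t^*|$ by at most $1-\Omega(1/A)$. This distance starts below $3Y$, and it is $\gtrsim H/G\ge S^{-1/2}$ while the loop continues. So the loop makes $O(A\ln S)$ steps, and the round is not abandoned.

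*Line 14.* If $sV(\delta)\le-H$, Search accepts $d(\delta)$ at once. Otherwise no damping step was taken, so $sv\ge Y/2$. Then (13), with $Y$ in place of $Z$, gives $-sV(A^2\delta)\gtrsim A^2S/Y^2\ge A^3H$. The target interval is again bracketed.

In both cases the accepted step has $y_+=O(H)$. Lemma 3 gives $\operatorname{pred}\gtrsim\alpha^2/(AY)$ and $r-1=O(1/A+AYH^2/S)=O(1/A)$. The new height satisfies $H/2\le|v|\le3H$. The total length of the stage is at most $2A\alpha/Z+A\alpha/Y\le3A\alpha/Y$. □

We can now prove the main result.

**Theorem 1** *Suppose that (H1) and (H2) hold, and let $\mu\in(0,1)$ and $\bar\delta>0$. For every sufficiently large $A$ there are constants $C$ and $K_0$ with the following property. For all $K\ge K_0$ and $\varepsilon\in(0,1)$, Algorithm 1 is well defined, all its radii are at most $\bar\delta$, and all its accepted steps satisfy (3). It finds a point with $\|g\|\le\varepsilon$ after solving, in expectation, at most*

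$$C\,\varepsilon^{-2}\ln^2(K/\varepsilon)$$

*subproblems. If moreover $\|\nabla f\|^2\ge\gamma(f-\min f)$ on $\mathcal L$ for some $\gamma>0$, the expectation is at most $C_\gamma\ln^3(K/\varepsilon)$, where $C_\gamma$ depends on $\gamma$ but not otherwise on $K$ or $\varepsilon$.*

*Proof* In Line 1 we have $\|g\|<2|v|=O(\sqrt K)$. By Lemma 2, each step multiplies $|v|$ by at most $3/4$. So Line 1 ends, or the algorithm stops, after $O(\ln(K/\varepsilon))$ steps.

The steps in Lines 3–5 start with $L=O(1)$ and have $\operatorname{pred}\gtrsim\alpha\delta$. In Line 3, $y_+=O(1+K\delta^2)=O(1)$, so the model error is $O(\delta^2)$. In Lines 4 and 5, $y_+=O(H_0)$ with $H_0=S^{1/3}/A$. By (7) and (8), the model error is then

$$O\big(\delta\sqrt{H_0^3/K}+\delta^3\big)=O(\alpha\delta/A).$$

In all three cases $r=1+O(1/A)$. The interval in Line 5 is bracketed because $V(0)=O(1)$ and $H_0\ge A^{14}$.

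Since $\sum_j3A\alpha/Y_j\le6\alpha/A^5$, Lemma 5 applies to every stage by induction. All radii are $O(1/A)$. This proves the claims about radii and acceptance.

From now on, constants may depend on $A$. The last stage of a completed round has $Y_j<A^{15}$. Hence every completed round, including one that ends in Line 3 or 4, decreases $f$ by $\gtrsim\alpha^2>\varepsilon^2$. The number of completed rounds is therefore at most some $R=O(\varepsilon^{-2})$. Under the additional inequality, each of them also reduces $f-\min f$ by a fixed fraction, so $R=O(1+\ln(1/\varepsilon))$.

If a round has $J$ stages, then $(5/2)^J\le\ln S=O(\ln K)$. Thus a round solves $O(\ln(K/\varepsilon)+\ln K\ln\ln K)$ subproblems. Conditionally on the past, it is completed or stops the algorithm with probability at least some $q\gtrsim(\ln K)^{-0.76}$, because $\ln2/\ln(5/2)<0.76$. The expected number of rounds is at most $(R+1)/q$. Multiplying by the cost of a round gives both bounds. □

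## 3 Comparison with other radius rules

Our comparison is by lower bounds; we report no numerical experiments. In this section a *rule* is any procedure that chooses radii and accepts only solutions of (2) that satisfy (3). It may know the whole problem and may discard trials.

Let $\phi$ and $c$ have locally Lipschitz Hessians, with $c(x_0)=0$ and $\nabla c(x_0)\ne0$. Let $\mathcal B$ be the ball of a small radius $\rho$ about $x_0$. Implied constants in the step estimates do not depend on $\rho$. Lemma 1 holds at all iterates in $\mathcal B$, since its proof does not use the curvature condition in (H2). If $P\nabla\phi(x_0)\neq0$, then $\|g\|\ge\|P\nabla\phi\|\gtrsim1$ on $\mathcal B$, so a method must leave $\mathcal B$ to find a small gradient.

Let $M\ge1$ bound $\|\nabla\phi\|$ on the unit ball about $x_0$. Call a trial step *gentle* if it satisfies (3) and $\operatorname{pred}<2M\|d\|/\mu$.

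**Lemma 6** *Suppose that all radii are at most $\rho$. Up to the first exit from $\mathcal B$, the accepted gentle steps have total length at least $\rho/2$. Every gentle trial from an iterate in $\mathcal B$ with $\tau:=(K\|d\|^3)^{-1/2}\le1$ satisfies*

$$L^2/K=O(\|d\|),\qquad L/K+|p^Td|+|e|=O(\tau\|d\|^2). \tag{16}$$

*Proof* Let $D\ge\rho$ be the total length of the accepted steps up to the exit. Since $c(x_0)=0$, the total decrease of $f$ is at most that of $\phi$, hence at most $MD$. An accepted step that is not gentle decreases $f$ by at least $2M\|d\|$. Such steps therefore have total length at most $D/2$.

Minimizing the model along $p$ gives

$$\operatorname{pred}\gtrsim|p^Tg|\min\{\|d\|,\ |p^Tg|/K\}.$$

For a gentle trial with $\tau\le1$, this implies $L=O(1+|p^Tg|)=O(\sqrt{K\|d\|})$. Descent gives $y_+^2\le y^2+2KM\|d\|$. Since $\sqrt{\|d\|/K}=\tau\|d\|^2$, the estimates (16) follow from (6) and (7). □

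**Theorem 2** *Suppose that the restriction of $\nabla^2c(x_0)$ to $\nabla c(x_0)^\perp$ is definite, and fix a sufficiently small $\rho$. For large $K$, every rule with radii at most $\rho$ needs $\Omega(K^{1/3})$ accepted steps to leave $\mathcal B$.*

*Proof* By (16), a gentle step with $\tau\le1$ has $p^Td=O(\rho\|d\|)$. Definiteness gives $|e|\gtrsim\|d\|^2$, and then (16) gives $\tau\gtrsim1$. So every gentle step has length $O(K^{-1/3})$. Lemma 6 completes the proof. □

We now turn to the example

$$\phi(x)=\tfrac12\big((x_1-1)^2+x_2^2+x_3^2\big),\qquad c(x)=\tfrac12(x_1^2-x_2^2)-x_3, \tag{17}$$

started at the origin. It satisfies (H1) and (H2). For fixed $\varepsilon$ and any fixed cap, Algorithm 1 with a large fixed $A$ therefore solves it with $O(\ln^2K)$ subproblems in expectation.

The *textbook rule* is Algorithm 4.1 of [11], with acceptance threshold below $1/4$. It divides the radius by four if $r<1/4$. It doubles the radius, up to a cap, if $r>3/4$ and $\|d\|=\delta$.

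**Theorem 3** *Consider (17), and fix a sufficiently small $\rho$.*

*(i) Let $\delta_0\in(0,1]$ be the initial radius, let the cap be at least $\delta_0$, and let $K=64^i/(4\delta_0^3)$ for a large integer $i$. Then the textbook rule needs $\Omega(K^{1/3})$ iterations to leave $\mathcal B$.*

*(ii) Let $0<\sigma\le1/2$. Suppose that a rule proposes radii at most $\rho$, and that each is multiplied by an independent factor uniform on $[1-\sigma,1]$ before (2) is solved. For large $K$, the expected number of subproblems needed to leave $\mathcal B$ is $\Omega((\sigma^2K)^{1/3})$.*

*Proof* (i) Put $\ell=(2/K)^{1/3}$. Consider trials with radius $z\ell$, for fixed $z>0$, in the limit $K\to\infty$, $x\to0$, $\ell y\to\eta\ge0$. Lemma 1 gives $p^Td=O(\ell^2)$, $\lambda=O(1/\ell)$ and $\tilde y=O(1)$. By (5) and (6), every limit point $((h_1,h_2,0),\hat\lambda)$ of $(d/\ell,\ell\lambda)$ satisfies

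$$(\hat\lambda+\eta)h_1=1,\qquad(\hat\lambda-\eta)h_2=0,\qquad\hat\lambda\ge\eta .$$

Thus $\hat\lambda>0$, the step lies on the boundary, and $h_1=\min\{z,1/(2\eta)\}$. It follows that

$$\ell y_+\to\eta_+:=2h_1^2-z^2,\qquad r\to\frac{h_1+(\eta^2-\eta_+^2)/4}{h_1+\eta^2/4-\eta\eta_+/2}.$$

We need four cases.

| $\eta$ | $z$ | $\eta_+$ | limit of $r$ |
|---|---|---|---|
| $0$ | $1/2$ | $1/4$ | $31/32$ |
| $1/4$ | $1$ | $1$ | $49/57$ |
| $1$ | $2$ | $-7/2$ | negative |
| $1$ | $1/2$ | $1/4$ | $47/40$ |

For $z=1$ and all $\eta$ in a closed neighbourhood $U_1$ of $1/4$, the limits satisfy $\eta_+=1$ and $r>3/4$. Choose a closed neighbourhood $U_2$ of $1$ on which $z=2$ gives $r<0$, while $z=1/2$ gives $r>3/4$ and $\eta_+\in\operatorname{int}U_1$. By compactness, for small $\rho$ and large $K$ the actual trials satisfy the same inequalities for $r$. Their accepted steps send $\ell y$ from $U_1$ into $U_2$ and back.

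At the origin $d=(\delta,0,0)^T$, and $f(d)-f(0)=-\delta+\delta^2/2+K\delta^4/8$ is positive for $\delta\ge2\ell$. Since $\delta_0=4^i\ell/2$, the first accepted radius is $\ell/2$. From then on the radii repeat the cycle $\ell,\ 2\ell,\ \ell/2$ while the iterates stay in $\mathcal B$, and $2\ell$ is always rejected. At least $\rho/\ell$ steps are needed to leave.

(ii) Fix a small constant $\tau_0\le1$, and call a gentle trial *long* if $\tau\le\tau_0$. At an iterate in $\mathcal B$, let $h$ and $a$ be the projections of $d$ and $g$ onto $u^\perp$. Let $B'$ and $Q_0$ be the compressions of $B$ and $\nabla^2c$ to that plane. Then

$$\Sigma h=-a,\qquad\Sigma:=B'+\lambda I,\qquad B'=I+yQ_0+O(L^2/K),\qquad a=P\nabla\phi+O(L^2/K).$$

Write $\langle X\rangle=h^TXh/\|h\|^2$.

Consider a long trial. Since $c$ is quadratic, (16) gives

$$\|d-h\|=O(\tau\|d\|^2),\qquad\langle Q_0\rangle=O(\tau),\qquad a=(-1,0,0)^T+O(\rho).$$

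As $a^TQ_0a=1+O(\rho)$, the angle between $h$ and $-a$ is bounded away from zero. Now $\Sigma=(1+\lambda)I+O(|y|+\rho)$, so this forces $1+\lambda=O(|y|+\rho)$. Hence $\|\Sigma\|=O(|y|)$. From $\|a\|\le\rho\|\Sigma\|$ we get $|y|\gtrsim1/\rho$. Thus $B'$ is indefinite and $\|d\|=\delta$. The matrix $Q=(B'-I)/y=Q_0+O(L/K)$ satisfies $\langle Q\rangle=O(\tau)$, and its eigenvalues are bounded away from zero.

We now vary the radius at this iterate. When $\Sigma\succ0$, put $\beta=1/\langle\Sigma^{-1}\rangle$. From $dh/d\lambda=-\Sigma^{-1}h$ we obtain

$$-\frac12\frac{d\langle yQ\rangle}{d\ln\|h\|}=\langle\Sigma\rangle-\beta\ \ge\ \frac{\langle(\Sigma-\beta I)^2\rangle}{\|\Sigma\|}\ \ge\ \frac{y^2(\langle Q^2\rangle-\langle Q\rangle^2)}{\|\Sigma\|}. \tag{18}$$

The first inequality uses $\langle\Sigma\rangle-\beta=\langle(\Sigma-\beta I)^2\Sigma^{-1}\rangle$. In the hard case, $\lambda$ and $h^T\Sigma h$ are constant, and (18) holds with $\beta=0$. In particular, $\langle Q\rangle$ is monotone in the radius.

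Suppose that two radii $\delta<\delta'\le2\delta$ give long trials. Between them $\langle Q\rangle=O(\tau)$ by monotonicity, and $\|\Sigma\|=O(|y|)$ because $\lambda$ is nonincreasing. The right side of (18) is then $\gtrsim|y|$. Integration gives $\delta'/\delta=1+O(\tau)$.

A proposed radius $\delta$ therefore gives a long trial with conditional probability $O(\min\{1,(\sigma^2K\delta^3)^{-1/2}\})$. Gentle trials that are not long have length $O(K^{-1/3})$. Since $\min\{1,t\}\le t^{2/3}$, each subproblem adds $O((\sigma^2K)^{-1/3})$ in conditional expectation to the total length of the gentle trials. Summing up to the exit time and applying Lemma 6 proves the claim. □

Part (ii) covers the radius formulas of [9,15,16] when they are used with exact Hessians, exact subproblem solutions, a small cap and perturbed radii. It gives no bound for their unperturbed versions.

## 4 Concluding remarks

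In a valley with one stiff direction, the shape of the floor decides what a radius rule can achieve. Where the second fundamental form is definite, every rule with a small cap pays order $K^{1/3}$ or more. Where it is nonsingular and indefinite, a suitable rule pays only polylogarithmically in $K$, although the textbook rule can still pay order $K^{1/3}$. The gain is possible because one radius sets the multiplier in the next model and thereby steers the next step.

Algorithm 1 is designed to establish this gain, and its constants are far too large for practical use. Theorem 3(ii) also shows that the gain requires accurate radii. We have not treated several stiff directions, singular second fundamental forms, or starting points far from the floor. It also remains open whether a similar bound holds for the quasi-Newton models and truncated conjugate gradient steps used in [9].
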